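# WHAT A DETERMINANT CERTIFIES: SHARP ZERO-SHOT GUARANTEES FROM D-OPTIMAL COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-shot agent answers a new reward by choosing among policies it has already learned. A recent theorem relates the quality of this choice to the Gram matrix $G$ of the $d$-dimensional policy embeddings. It certifies a return of less than $(\det G)^{1/2d}$, minus an approximation gap that can remain positive even when the best available policy is chosen. We determine what the determinant actually certifies. When the best available policy is chosen and no ridge is used, the certified return improves by a factor of order $\sqrt{\log d}$. Centering the embeddings removes the gap and gives the asymptotically optimal factor $\sqrt{2\log d}$. For average suboptimality we obtain the exact worst case in every dimension. The proofs rest on a Brascamp–Lieb inequality for Gaussian measures of arbitrary covariance. It also shows that the classical Gaussian extremal properties of the cube and the regular simplex hold without putting the body in John or Löwner position.

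## 1 INTRODUCTION

An agent that must act on a new task without further training can only be as good as the behaviors it has prepared. Successor features (Barreto et al., 2017) and forward–backward representations (Touati & Ollivier, 2021) make this a geometric problem. Each policy becomes a vector, each task becomes a direction, and the return is their inner product.

Anonymous (2027) measures a policy family by the determinant of the second-moment matrix $G$ of these vectors. The main theorem of that paper bounds zero-shot suboptimality in terms of $\det G$. Its proof compares the selected policy with the root-mean-square return of the family. However, an agent can select the *best* member of the family. That member may lie far above the root mean square, which the bound does not use. It may also lie below it, which the bound charges to an uncontrolled gap. This leaves the following question:

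*How much zero-shot return does a given determinant guarantee?*

Convex geometry answers a special case. Suppose the smallest ellipsoid containing the embeddings, their Löwner ellipsoid, is the unit ball. Building on Ball (1989; 1991), Schechtman & Schmuckenschläger (1995) showed that the cross-polytope then has the stochastically smallest Gaussian maximum among symmetric sets. Schmuckenschläger (1999) showed that the regular simplex has the smallest mean width among all sets, and Barthe (1998) proved the dual statement. The stability versions of Böröczky et al. (2020; 2024) keep the same position hypothesis. A determinant bounds the volume of the ellipsoid but leaves its shape free. Gaussian measure and mean width are not affine invariants, so these results do not apply.

We make three contributions. *First*, we improve the return certified by Anonymous (2027) by an unbounded factor, and give versions with no approximation gap. *Second*, we remove the position hypothesis from the theorems of Schechtman–Schmuckenschläger and Schmuckenschläger, with no loss in their constants. To our knowledge these inequalities are new. *Third*, we prove that the certificates are optimal, and that $O(d\log d)$ policies drawn by leverage sampling nearly attain them.

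Section 2 fixes notation and Section 3 states the guarantees. Section 4 treats leverage sampling and Section 5 optimality. The proofs are in Appendix A.

## 2 SETUP AND PRELIMINARIES

**Notation.** Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $g\sim N(0,I_d)$ and $\chi_d:=\|g\|_2$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$. We write $\nu_M$ for the law $N(0,M)$.

### 2.1 POLICY EMBEDDINGS AND SELECTION

Consider an MDP with discount $\gamma$ and features $\phi(s,a)\in\mathbb R^d$ of norm at most $(1-\gamma)L$. Task $w$ has reward $w^\top\phi$. The embedding $\mu_\pi:=\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$ satisfies $\|\mu_\pi\|_2\le L$, and the return is $J(\pi;w)=w^\top\mu_\pi$.

A family $(\pi_z)$ has embeddings $\mu_z$ and a prior $p_Z$ on latents. Let $\mathcal F$ be the closure of $\{\mu_z\}$, and put
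$$h(w):=\max_{\mu\in\mathcal F}w^\top\mu .$$
For a selection rule $z(w)$, define the suboptimality and the selection error by
$$R(w):=\sup_\pi J(\pi;w)-J(\pi_{z(w)};w),\qquad \Delta(w):=h(w)-w^\top\mu_{z(w)} .$$
The rule is *greedy* if $\Delta\equiv0$. Greedy selection needs only inner products with the embeddings.

### 2.2 COVERAGE MEASURES

For a ridge $\lambda\ge0$, let
$$G:=\mathbb E[\mu_z\mu_z^\top]+\lambda I,\qquad \Sigma:=\operatorname{Cov}(\mu_z),\qquad D_G:=(\det G)^{1/2d},\qquad D_\Sigma:=(\det\Sigma)^{1/2d}.$$
We assume that $G\succ0$ and that $\mu_z$ is not almost surely zero. The mean leverage score is
$$k:=\mathbb E[\mu_z^\top G^{-1}\mu_z]=d-\lambda\operatorname{tr}G^{-1}\in(0,d].$$
If $\lambda=0$, then $k=d$. If the embeddings also have mean zero, then $D_G=D_\Sigma$.

### 2.3 THE EXISTING GUARANTEE

For $\kappa\ge1$, let $\mathcal Q_\kappa$ be the set of task distributions $q$ with $dq/d\sigma\le\kappa$. Fix $\delta\in(0,1)$ and write $\beta:=\delta/\kappa$. Theorem 1 of Anonymous (2027) states that, with probability at least $1-\delta$ over $w\sim q\in\mathcal Q_\kappa$,
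$$R(w)\le\big(L-\beta^{1/d}D_G\big)_++\epsilon_{z(w)},\qquad \epsilon_{z(w)}:=\Big(\sqrt{w^\top Gw}-w^\top\mu_{z(w)}\Big)_+ .\tag{1}$$
The coefficient of $D_G$ is always below one.

## 3 FROM THE DETERMINANT TO THE BEST AVAILABLE RETURN

The improved coefficients come from a one-sided and a two-sided Gaussian profile. For $s\ge0$, let
$$\Psi_1(s):=\inf_{\theta\in\mathbb R}e^{\theta^2/2}\Phi(s-\theta),\qquad \Psi_2(s):=2\Phi(s)-1 .$$
Both are increasing bijections from $[0,\infty)$ to $[0,1)$, and both are at most $\Phi$ (Lemma 1).

**Definition 1** (Coverage coefficients). *For $j=1,2$, set*
$$\tau_j(k,\beta):=\sup_{r>0}\frac{\sqrt k}{r}\,\Psi_j^{-1}\Big(\big(\beta\Pr[\chi_d\le r]\big)^{1/k}\Big),\qquad A_d:=\frac{\sqrt{d+1}\;\mathbb E\max_{l\le d+1}Z_l}{\mathbb E\chi_d}.$$

Taking $r=\sqrt d$ and using $\Pr[\chi_d^2\le d]\ge\frac12$ (Chen & Rubin, 1986) gives
$$\tau_j(k,\beta)\ \ge\ \sqrt{k/d}\;\Psi_j^{-1}\big((\beta/2)^{1/k}\big)\ \ge\ \sqrt{k/d}\;\Phi^{-1}\big((\beta/2)^{1/k}\big).\tag{2}$$
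For fixed $\beta$ and $k\to\infty$, the right side is $(1+o(1))\sqrt{2(k/d)\log k}$. Also $A_d\sim\sqrt{2\log d}$.

**Theorem 1** (Sharp zero-shot guarantees from D-optimal coverage). *Let $q\in\mathcal Q_\kappa$. Each of (a)–(c) holds with probability at least $1-\delta$ over $w\sim q$.*

*(a) For every family,*
$$R(w)\le L-\max\Big\{\beta^{1/d},\ \tfrac12\tau_1(k,\beta)\Big\}D_G+\epsilon_{z(w)}+\Delta(w).$$

*(b) If $\mathcal F=-\mathcal F$, then*
$$R(w)\le L-\tau_2(k,\beta)\,D_G+\Delta(w).$$

*(c) If $\Sigma\succ0$ and $m$ is the center of the Löwner ellipsoid of $\mathcal F$, then*
$$R(w)\le L-w^\top m-\tau_1(d,\beta)\,D_\Sigma+\Delta(w).$$

*(d) Moreover, every family satisfies*
$$\mathbb E_\sigma R\le L-A_d\,D_\Sigma+\mathbb E_\sigma\Delta .$$

The proof is in Appendix A.4. For greedy selection, (a) implies (1). At $\lambda=0$ it raises the coefficient from below one to about $\frac12\sqrt{2\log d}$. Parts (b)–(d) remove $\epsilon_{z(w)}$ and reach $\sqrt{2\log d}$. The term $w^\top m$ is needed because translating a family changes its returns but not $\Sigma$.

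The gain in (a) requires large $d$, whereas (b) gains in every dimension $d\ge2$. Indeed, letting $r\to0$ in Definition 1 gives
$$\tau_2(d,\beta)\ge\tfrac12\sqrt d\,\operatorname{vol}(B_2^d)^{1/d}\beta^{1/d}>\beta^{1/d},$$
since $[-1,1]^d\subsetneq\sqrt d\,B_2^d$. For $d=k=50$ and $\beta=0.05$, the coefficient in (1) is about $0.94$, while (2) gives $\tau_1>1.46$ and $\tau_2>1.80$.

Parts (c) and (d) follow from a geometric statement.

**Theorem 2** (Extremal sets for a given Löwner volume). *Let $\mathcal F\subset\mathbb R^d$ be compact and not contained in an affine hyperplane. Suppose its Löwner ellipsoid has center $m$ and the volume of a ball of radius $\rho$. Then, for all $t\ge0$,*
$$\Pr\big[h(g)-g^\top m\le t\big]\le\Psi_1(t/\rho)^d,\tag{3}$$
$$\Pr\big[h(g)\le t\big]\le\Psi_2(t/\rho)^d\quad\text{if }\mathcal F=-\mathcal F,\tag{4}$$
$$\mathbb E\,h(g)\ge\rho\sqrt{\tfrac{d+1}{d}}\;\mathbb E\max_{l\le d+1}Z_l .\tag{5}$$
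*The regular cross-polytope attains equality in (4), and the regular simplex attains equality in (5).*

By polarity, (4) says that the cube has the largest Gaussian measure among symmetric convex bodies whose John ellipsoid has a given volume. It contains Ball's symmetric volume-ratio theorem, as $t\to0$. It also contains the Schechtman–Schmuckenschläger theorem, where the ellipsoid is a ball. Inequality (5) extends Schmuckenschläger's theorem in the same way.

To handle an ellipsoid of arbitrary shape, we give each direction an effective variance defined through the matrix logarithm.

**Proposition 1** (Anisotropic Gaussian Brascamp–Lieb inequality). *Let finitely many unit vectors $u_i\in\mathbb R^d$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top\preceq I$. For $M\succ0$, set*
$$a_i:=\exp\big(u_i^\top(\log M)u_i\big).$$
*Then all even log-concave functions $f_i:\mathbb R\to[0,\infty)$ satisfy*
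$$\int\prod_if_i(u_i^\top x)^{c_i}\,d\nu_M(x)\le\prod_i\Big(\int f_i\,d\nu_{a_i}\Big)^{c_i}.$$

If $\sum_ic_iu_iu_i^\top=I$, then $\prod_ia_i^{c_i}=\det M$. This is why only the determinant appears in Theorem 2.

The reduction of such inequalities to Gaussian test functions is known. It uses Ball's doubling argument, as developed for log-concave functions by Nakamura & Tsuji (2024) and Milman et al. (2026a). Milman et al. (2026b) prove Brunn–Minkowski inequalities that likewise compare different covariances. Our contribution to Proposition 1 is the choice of the $a_i$ and the determinant inequality that settles the Gaussian case (Lemma 2). Appendix A.2 includes the reduction for completeness.

## 4 SMALL LIBRARIES VIA LEVERAGE SAMPLING

Greedy selection over a continuum of latents may be expensive. Leverage scores reduce it to a short list. Suppose $\Sigma\succ0$, write $\bar\mu:=\mathbb E\mu_z$, and define
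$$\bar\ell(z):=(\mu_z-\bar\mu)^\top\Sigma^{-1}(\mu_z-\bar\mu),\qquad \bar p(dz):=\frac{1+\bar\ell(z)}{d+1}\,p_Z(dz).$$
This is the D-LEVER mixture of Anonymous (2027), applied to centered embeddings with no ridge and mixing weight $d/(d+1)$.

**Proposition 2** (Leverage-sampled libraries). *Let $\xi,\zeta\in(0,1)$, and draw $n\ge3(d+1)\xi^{-2}\log(2(d+1)/\zeta)$ latents independently from $\bar p$. With probability at least $1-\zeta$, the sampled library satisfies Theorem 1(c) and (d) with $(1-\xi)D_\Sigma$ in place of $D_\Sigma$. Here $\Sigma$ refers to the full family, while $m$ and $\Delta$ refer to the library.*

The proof, in Appendix A.5, combines Theorem 1 with the standard matrix Chernoff analysis of leverage sampling. Sampling from the prior admits no such guarantee. If $p_Z$ puts mass $1-\alpha$ on one policy, a sample of size much less than $1/\alpha$ usually contains nothing else.

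## 5 OPTIMALITY OF THE CERTIFICATES

Take one state, let the actions be the ball of radius $(1-\gamma)L$, and set $\phi(s,a)=a$. Every vector of norm at most $L$ is then an embedding, and every unit task has optimal return $L$. The *simplex family* and the *cross-polytope family* consist of the vertices of the corresponding centered regular polytope, with the uniform prior.

**Theorem 3** (Matching examples). *In this MDP, let $\lambda=0$ and use greedy selection.*

*(i) For every $d$ and every feasible value $D_\Sigma\in(0,L/\sqrt d\,]$, a simplex family attains equality in Theorem 1(d).*

*(ii) Fix $\delta$ and $\kappa$. For the simplex family there are $q_d\in\mathcal Q_\kappa$ under which the failure probability of Theorem 1(c) tends to $\delta$ as $d\to\infty$. The same holds for the cross-polytope family and Theorem 1(b). In both cases $\tau_j(d,\beta)\sim\sqrt{2\log d}$, and multiplying this coefficient by any constant greater than one makes the failure probability tend to one.*

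*(iii) Theorem 1(a) is false if $\frac12$ is replaced by any larger constant.*

The proof is in Appendix A.6. By (i), $L-A_dD_\Sigma$ is exactly the worst average suboptimality of greedy selection, over all MDPs and families with given $d$, $L$ and $\det\Sigma$.

The selection error $\Delta$ cannot be omitted either. For $d\ge2$, let the embeddings be uniform on the sphere of radius $L$, and always select one with $w^\top\mu_{z(w)}=L/\sqrt d$. Then $\epsilon_{z(w)}=0$ and $R(w)=L-D_G$. A bound of the form (1) that covers all selection rules therefore cannot have a coefficient above one.

## 6 CONCLUDING REMARKS

Under greedy selection, a covariance determinant guarantees an average return of $A_dD_\Sigma\sim\sqrt{2\log d}\,(\det\Sigma)^{1/2d}$, and no more. This statement is exact in every dimension. For the high-probability bounds on the sphere, we have proved optimality only as $d\to\infty$ and without a ridge.

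The results also mark the limit of the criterion. Even at the largest feasible determinant, average suboptimality can equal $L(1-A_d/\sqrt d)$. Any certificate of near-optimality in high dimension must use information beyond $L$ and the determinant.

## A TECHNICAL DETAILS

We first study the two profiles. We then prove Proposition 1, extend it to half-spaces, and deduce Theorems 2 and 1.

### A.1 THE ONE-DIMENSIONAL PROFILES

**Lemma 1** (Profiles). *Each $\Psi_j$ is a continuous increasing bijection $[0,\infty)\to[0,1)$ with $\Psi_j\le\Phi$, and $x\mapsto\log\Psi_j(e^x)$ is concave. For $N\ge2$, $s\ge0$ and $\bar Z:=N^{-1}\sum_{l\le N}Z_l$,*
$$Q_N(s):=\Pr\Big[\max_{l\le N}(Z_l-\bar Z)\le s\Big]\le e\sqrt N\,\Psi_1(s)^{N-1}.\tag{6}$$

*Proof.* The concavity claim says that $s\Psi_j'(s)/\Psi_j(s)$ is nonincreasing. For $j=2$ this ratio equals $\big(\int_0^1e^{s^2(1-y^2)/2}dy\big)^{-1}$, and the other claims are clear.

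For $j=1$, taking $\theta=0$ gives $\Psi_1\le\Phi$. The function
$$e^{\theta^2/2}\Phi(s-\theta)=\int_{-\infty}^se^{\theta y}\varphi(y)\,dy$$
is log-convex in $\theta$, and is at most $e^{\theta s}/(\theta\sqrt{2\pi})$ for $\theta>0$. Hence $\Psi_1(s)\le es/\sqrt{2\pi}$ for $s\ge0$.

Let $\vartheta:=\varphi/\Phi$ and $s(r):=r+\vartheta(r)$, so that $-\vartheta'=s\vartheta$. Sampford (1953) proved that $-\vartheta'$ takes values in $(0,1)$ and is decreasing. Thus $s'>0$ and $0<s<1/\vartheta$, so $s(\cdot)$ maps $\mathbb R$ increasingly onto $(0,\infty)$.

At $s=s(r)$, the logarithmic derivative in $\theta$ is $\theta-\vartheta(s-\theta)$, which vanishes at $\theta=\vartheta(r)$. Therefore
$$\log\Psi_1(s(r))=\tfrac12\vartheta(r)^2+\log\Phi(r).$$
This tends to zero as $r\to\infty$. Differentiating gives $(\log\Psi_1)'(s(r))=\vartheta(r)>0$. So $s\Psi_1'/\Psi_1=-\vartheta'(r)$ is decreasing. We have also shown that the minimizer satisfies $0<\theta s<1$.

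For (6), note that $Q_N(0)=0$, so let $s>0$. The vector $(Z_l-\bar Z)_{l<N}$ has density $\sqrt{2\pi N}\prod_{l\le N}\varphi(y_l)$, where $y_N:=-\sum_{l<N}y_l$. Since the $y_l$ sum to zero,
$$Q_N(s)=\sqrt{2\pi N}\int\prod_{l\le N}\big[e^{\theta y_l}\varphi(y_l)\mathbf 1_{y_l\le s}\big]\,dy_1\cdots dy_{N-1}.$$
Take the minimizing $\theta$. The last factor is at most $e/\sqrt{2\pi}$, and each other factor integrates to $\Psi_1(s)$. □

Centering a truncated Gaussian by an exponential tilt is also a key step in Mulgund (2026), who proves a comparison in the opposite direction.

We will use the following consequence of Lemma 1, Jensen's inequality and the AM–GM inequality. For $s_i\ge0$, $a_i,c_i>0$ and $c:=\sum_ic_i$,
$$\prod_i\Psi_j\Big(\frac{s_i}{\sqrt{a_i}}\Big)^{c_i}\le\Psi_j\Big(\frac{\bar s}{\sqrt{\bar a}}\Big)^{c},\qquad \bar s:=\frac1c\sum_ic_is_i,\quad \bar a:=\prod_ia_i^{c_i/c}.\tag{7}$$

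### A.2 PROOF OF PROPOSITION 1

In A.2 and A.3, the data $u_i,c_i,M,a_i$ are as in Proposition 1.

**Lemma 2** (Determinant inequality). *For $b_i\ge0$ and $B:=\sum_ic_ib_iu_iu_i^\top$,*
$$\det(I+MB)\ge\prod_i(1+a_ib_i)^{c_i}.$$

When $\sum_ic_iu_iu_i^\top=I$, scaling all $b_i$ to infinity recovers the Ball–Barthe inequality $\det B\ge\prod_ib_i^{c_i}$. The proof uses the duality between trace and entropy inequalities, in the spirit of Carlen & Lieb (2008).

*Proof.* Adjoin the eigenvectors of $I-\sum_ic_iu_iu_i^\top$ with positive eigenvalues, using those eigenvalues as weights and $b_i=0$. We may thus assume $\sum_ic_iu_iu_i^\top=I$. By continuity we may then assume that all $b_i>0$. Put $H:=\log M+\log B$.

*Step 1.* The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$ (Bhatia, 1997, §IX.3). Exterior powers satisfy $\wedge^je^P=\exp(P^{[j]})$, where $P^{[j]}$ is symmetric and linear in $P$. Hence $\operatorname{tr}\wedge^je^H\le\operatorname{tr}\wedge^j(MB)$. Summing over $0\le j\le d$ gives
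$$\det(I+e^H)\le\det(I+MB).$$

*Step 2.* For $0\prec X\prec I$,
$$\log\det(I+e^H)\ge\operatorname{tr}\big[XH-X\log X-(I-X)\log(I-X)\big].$$
To see this, work in an eigenbasis of $X$. The $l$-th diagonal entry on the right is at most $\log(1+e^{H_{ll}})$, its maximum over $X_{ll}\in(0,1)$. By convexity of $y\mapsto\log(1+e^y)$, this is at most $[\log(I+e^H)]_{ll}$.

*Step 3.* The relative entropy $\mathsf D(X\|Y):=\operatorname{tr}X(\log X-\log Y)$ is jointly convex on positive semidefinite pairs with $\operatorname{ran}X\subseteq\operatorname{ran}Y$ (Lindblad, 1974). It is homogeneous of degree one, hence subadditive. Set
$$x_i:=\frac{a_ib_i}{1+a_ib_i},\qquad X:=\sum_ic_ix_iu_iu_i^\top .$$
Subadditivity over the rank-one terms gives
$$\mathsf D(X\|B)\le\sum_ic_ix_i\log\frac{x_i}{b_i},\qquad \mathsf D(I-X\|I)\le\sum_ic_i(1-x_i)\log(1-x_i).$$
By the definition of $a_i$, we also have $\operatorname{tr}(X\log M)=\sum_ic_ix_i\log a_i$. Combining the three steps,
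$$\begin{aligned}\log\det(I+MB)&\ge\operatorname{tr}(X\log M)-\mathsf D(X\|B)-\mathsf D(I-X\|I)\\&\ge\sum_ic_i\Big[x_i\log\frac{a_ib_i}{x_i}-(1-x_i)\log(1-x_i)\Big]=\sum_ic_i\log(1+a_ib_i).\qquad\square\end{aligned}$$

**Doubling.** For a tuple $f=(f_i)$ of bounded log-concave functions and a closed convex set $C$, define
$$\Lambda_C(f):=\int_C\prod_if_i(u_i^\top x)^{c_i}\,d\nu_M(x),\qquad\Lambda:=\Lambda_{\mathbb R^d},$$
$$f_i^{s}(t):=f_i\Big(\frac{s+t}{\sqrt2}\Big)f_i\Big(\frac{s-t}{\sqrt2}\Big),\qquad (Tf)_i(s):=\int f_i^s\,d\nu_{a_i}.$$
Each $f_i^s$ is even and log-concave, whether or not $f_i$ is even. Each $(Tf)_i$ is bounded and log-concave, since marginals preserve log-concavity (Prékopa, 1973).

The change of variables $(x',x'')\mapsto\big((x'+x'')/\sqrt2,\,(x'-x'')/\sqrt2\big)$ preserves $\nu_M\otimes\nu_M$. It maps $C\times C$ into $\sqrt2C\times\mathbb R^d$. Therefore
$$\Lambda_C(f)^2\le\int_{\sqrt2C}\Lambda\big((f_i^{u_i^\top x})_i\big)\,d\nu_M(x).\tag{8}$$
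Similarly, if $Y,Y'$ are independent with law $f_i\,d\nu_{a_i}$, then $(Y+Y')/\sqrt2$ has law $(Tf)_i\,d\nu_{a_i}$.

*Proof of Proposition 1.* For $K>0$, let $\mathcal V_K$ consist of the functions $e^{-V}$ with $V:\mathbb R\to\mathbb R$ even and convex, and with $W(s):=Ks^2/2-V(s)$ convex. For $f_i=e^{-V}$,
$$e^{K(s^2+t^2)/2}f_i^s(t)=\exp\Big[W\Big(\frac{s+t}{\sqrt2}\Big)+W\Big(\frac{s-t}{\sqrt2}\Big)\Big]$$
is log-convex in each variable. So $f_i^s\in\mathcal V_K$. Integrals of log-convex functions are log-convex by Hölder's inequality, so the even function $(Tf)_i$ also lies in $\mathcal V_K$.

The ratio $\mathcal R(f):=\Lambda(f)/\prod_i(\int f_i\,d\nu_{a_i})^{c_i}$ is unchanged when any $f_i$ is multiplied by a positive constant. Under the normalization $V(0)=0$ we have $0\le V(s)\le Ks^2/2$. The normalized class is thus compact under locally uniform convergence, and $\mathcal R$ is continuous on it by dominated convergence. Hence $\mathcal R$ attains a maximum $\Gamma\in(0,\infty)$ over tuples from $\mathcal V_K$.

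Take a maximizer with $\int f_i\,d\nu_{a_i}=1$ for all $i$. By (8), $\Gamma^2\le\Gamma\,\Lambda(Tf)$. So $Tf$ is a maximizer, and so is every $T^nf$.

Normalize these tuples at zero and pass to a subsequential limit $f^*$, which is again a maximizer. By the central limit theorem, $(T^nf)_i\,d\nu_{a_i}$ converges weakly to a centered Gaussian. By dominated convergence this Gaussian is proportional to $f_i^*\,d\nu_{a_i}$. Hence $f_i^*(s)=e^{-b_is^2/2}$, with $b_i\ge0$ by log-concavity. Lemma 2 now gives
$$\Gamma=\mathcal R(f^*)=\Big(\frac{\prod_i(1+a_ib_i)^{c_i}}{\det(I+MB)}\Big)^{1/2}\le1 .$$

Finally, let $f_i=e^{-V}$ be any even log-concave function. We may assume it is not identically zero. After changing at most two values, $V$ is lower semicontinuous. The envelope $V_K(s):=\inf_t\{V(t)+K(s-t)^2/2\}$ is finite, even and convex, and $Ks^2/2-V_K(s)$ is a supremum of affine functions. Thus $e^{-V_K}\in\mathcal V_K$. As $K\to\infty$ we have $V(0)\le V_K\uparrow V$, and dominated convergence completes the proof. □

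### A.3 FROM EVEN FUNCTIONS TO HALF-SPACES

**Lemma 3** (One-sided bound). *Let $C$ be nonempty, closed and convex, with $u_i^\top x\le t_i$ for all $x\in C$ and all $i$. Then*
$$\nu_M(C)\le S:=\sup_{x\in C}\ e^{-x^\top M^{-1}x/2}\prod_i\Psi_1\Big(\frac{t_i-u_i^\top x}{\sqrt{a_i}}\Big)^{c_i}.$$

*Proof.* The functions inside (8) are even, so Proposition 1 gives $\Lambda_C(f)^2\le\Lambda_{\sqrt2C}(Tf)$ for every bounded log-concave tuple. Take $f_i:=\mathbf 1_{(-\infty,t_i]}$ and iterate. With $N=2^n$,
$$\nu_M(C)^N\le\Lambda_{\sqrt NC}(T^nf).$$

We claim that
$$(T^nf)_i(\sqrt N s)=\mathbb E\prod_{l\le N}f_i\big(s+\sqrt{a_i}(Z_l-\bar Z)\big).$$
This is clear for $n=0$. For the induction step, split $2N$ normals into two blocks of size $N$. Their deviations from the overall mean are the deviations from the block means, shifted by $U$ in one block and by $-U$ in the other. Here $U\sim N(0,1/(2N))$ and the two vectors of deviations are mutually independent. Conditioning on $U$ shows that the right side for $2N$ equals
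$$\int(T^nf)_i\big(\sqrt Ns+t/\sqrt2\big)\,(T^nf)_i\big(\sqrt Ns-t/\sqrt2\big)\,d\nu_{a_i}(t)=(T^{n+1}f)_i(\sqrt{2N}s).$$

Thus $(T^nf)_i(\sqrt Ns)=Q_N\big((t_i-s)/\sqrt{a_i}\big)$ for $s\le t_i$. Using (6), the bound $\sum_ic_i\le d$ and the definition of $S$,
$$\nu_M(C)^N\le(e\sqrt N)^d\,S^{N-1}\int\exp\Big(\frac{N-1}{2N}\,y^\top M^{-1}y\Big)d\nu_M(y)=(eN)^dS^{N-1}.$$
Take $N$-th roots and let $n\to\infty$. □

### A.4 PROOFS OF THEOREMS 2 AND 1

*Proof of Theorem 2.* Write the Löwner ellipsoid as $m+M^{1/2}B_2^d$, so that $\rho=(\det M)^{1/2d}$. John's theorem (John, 1948) provides finitely many unit vectors $u_i$ and weights $c_i>0$ with
$$m+M^{1/2}u_i\in\mathcal F,\qquad\sum_ic_iu_iu_i^\top=I,\qquad\sum_ic_iu_i=0 .$$
Hence $\sum_ic_i=d$, and $\bar a=\rho^2$ in (7). The vector $X:=M^{1/2}g$ has law $\nu_M$, and $\max_iu_i^\top X\le h(g)-g^\top m$.

For (3), apply Lemma 3 to $C=\{x:u_i^\top x\le t\ \forall i\}$ and drop the exponential factor. The numbers $s_i=t-u_i^\top x$ have weighted mean $\bar s=t$, so (7) gives the claim.

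For (4), symmetry gives $m=0$, and $h(g)\le t$ forces $|u_i^\top X|\le t$ for all $i$. Apply Proposition 1 to $f_i=\mathbf 1_{[-t,t]}$, followed by (7). Equality for $\{\pm\rho e_l\}$ is immediate.

For (5), rescale so that $\det M=1$. We use the lifting of Ball (1991), as Barthe (1998) and Schmuckenschläger (1999) do:
$$\tilde u_i:=\frac{(\sqrt d\,u_i,\ 1)}{\sqrt{d+1}},\qquad\tilde c_i:=\frac{d+1}{d}c_i,\qquad\tilde M:=\operatorname{diag}(M,1).$$
Then $\sum_i\tilde c_i\tilde u_i\tilde u_i^\top=I_{d+1}$ and $\det\tilde M=1$.

Fix $t\in\mathbb R$ and let $C:=\{(x,y):\tilde u_i^\top(x,y)\le t\ \forall i\}$. At a point of $C$, the weighted mean of the numbers $t-\tilde u_i^\top(x,y)$ is $t+\theta\ge0$, where $\theta:=-y/\sqrt{d+1}$. By Lemma 3 and (7),
$$\nu_{\tilde M}(C)\le\sup_{\theta\ge-t}\Big(e^{-\theta^2/2}\,\Psi_1(t+\theta)\Big)^{d+1}\le\Phi(t)^{d+1}.$$
The last step is the definition of $\Psi_1$.

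So, with $Z$ independent of $X$, the variable $(\sqrt d\max_iu_i^\top X+Z)/\sqrt{d+1}$ stochastically dominates $\max_{l\le d+1}Z_l$. Taking expectations gives (5).

For the unit vertices $u_l$ of a centered regular simplex, comparing covariances shows that
$$(u_l^\top g)_{l\le d+1}\ \overset{\text{law}}{=}\ \sqrt{\tfrac{d+1}{d}}\,(Z_l-\bar Z)_{l\le d+1}.\tag{9}$$
This gives equality in (5). □

The next lemma handles the prior and the ridge directly. Let
$$b(x):=\max\big\{h(x),\sqrt{x^\top Gx}\big\}.$$

**Lemma 4** (Regularized coverage). *For $t\ge0$,*
$$\Pr[b(g)\le t]\le\Psi_1\Big(\frac{2t}{\sqrt k\,D_G}\Big)^k .$$
*If $\mathcal F=-\mathcal F$, then also $\Pr[h(g)\le t]\le\Psi_2\big(t/(\sqrt k\,D_G)\big)^k$.*

*Proof.* The matrix $\mathbb E[\mu_z\mu_z^\top]$ lies in the convex hull of the compact set $\{\mu\mu^\top:\mu\in\mathcal F\}$. So it is a finite sum $\sum_ip_i\mu_i\mu_i^\top$ with nonzero $\mu_i\in\mathcal F$, $p_i>0$ and $\sum_ip_i\le1$. Set
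$$\ell_i:=\mu_i^\top G^{-1}\mu_i,\qquad u_i:=\frac{G^{-1/2}\mu_i}{\sqrt{\ell_i}},\qquad c_i:=p_i\ell_i,\qquad M:=G .$$
Then $\sum_ic_iu_iu_i^\top=I-\lambda G^{-1}\preceq I$ and $\sum_ic_i=k$.

Let $y_1,\dots,y_d$ be the eigenvalues of $G$. Both $1-\lambda/y$ and $\log y$ are nondecreasing in $y$, so Chebyshev's sum inequality gives
$$\sum_ic_i\log a_i=\sum_l(1-\lambda/y_l)\log y_l\ge\frac kd\log\det G .$$
That is, $\bar a\ge D_G^2$.

Apply Lemma 3 to $C:=G^{1/2}\{b\le t\}$ with $t_i:=t/\sqrt{\ell_i}$. At a point $G^{1/2}x\in C$, the slacks are $s_i=(t-\mu_i^\top x)/\sqrt{\ell_i}$. The Cauchy–Schwarz and Minkowski inequalities give
$$k\bar s^2\le\sum_ic_is_i^2=\sum_ip_i(t-\mu_i^\top x)^2\le\big(t+\sqrt{x^\top Gx}\big)^2\le4t^2 .$$
Now (7) gives the first claim.

For the second, apply Proposition 1 to $f_i=\mathbf 1_{[-t_i,t_i]}$. Then use (7) with $s_i=t_i$, for which $k\bar s^2\le t^2$. □

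*Proof of Theorem 1.* We first pass from Gaussian tasks to the sphere. Suppose $F$ is continuous and positively homogeneous, and that $\Pr[F(g)\le t]\le\Psi_j\big(t/(\sqrt c\,D)\big)^c$ for all $t\ge0$. The length and direction of $g$ are independent, so for $\tau\ge0$ and $r>0$,
$$\sigma(F\le\tau D)\,\Pr[\chi_d\le r]\le\Pr[F(g)\le r\tau D]\le\Psi_j(r\tau/\sqrt c)^c .$$
Choose $\tau$ so that the right side equals $\beta\Pr[\chi_d\le r]$, and take the supremum over $r$. This gives $\sigma\big(F<\tau_j(c,\beta)D\big)\le\beta$, and hence
$$q\big(F<\tau_j(c,\beta)D\big)\le\delta .\tag{10}$$

For unit $w$ the optimal return is at most $L$. Also $b(w)-h(w)\le\epsilon_{z(w)}$. Therefore
$$R(w)\le L-h(w)+\Delta(w)\le L-b(w)+\epsilon_{z(w)}+\Delta(w).\tag{11}$$

*(a)* Lemma 4 and (10), with $D=D_G/2$, give $q\big(b<\frac12\tau_1(k,\beta)D_G\big)\le\delta$. As in Anonymous (2027), Markov's inequality and the identity $\int(w^\top Gw)^{-d/2}d\sigma=D_G^{-d}$ give $q(b<\beta^{1/d}D_G)\le\delta$. Use the larger of these two deterministic thresholds in (11).

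*(b)* Combine the second claim of Lemma 4 with (10) and (11).

*(c)* Let $m+M^{1/2}B_2^d$ be the Löwner ellipsoid. It contains every embedding, so
$$\operatorname{tr}(M^{-1}\Sigma)\le\mathbb E\,(\mu_z-m)^\top M^{-1}(\mu_z-m)\le1 .$$
By AM–GM, $\det(M^{-1}\Sigma)\le d^{-d}$, that is, $\rho\ge\sqrt d\,D_\Sigma$. By (3), inequality (10) applies to $F(w)=h(w)-w^\top m$ with $c=d$ and $D=D_\Sigma$. Conclude with (11).

*(d)* We have $\mathbb E\,h(g)=\mathbb E\chi_d\cdot\mathbb E_\sigma h$. If $\Sigma\succ0$, then (5) and $\rho\ge\sqrt d\,D_\Sigma$ give $\mathbb E_\sigma h\ge A_dD_\Sigma$. If $\Sigma$ is singular, the same inequality holds because $\mathbb E_\sigma h\ge0$. Integrate (11). □

### A.5 PROOF OF PROPOSITION 2

Let $v_z:=(1,\Sigma^{-1/2}(\mu_z-\bar\mu))$. Then $\mathbb E_{p_Z}[v_zv_z^\top]=I_{d+1}$ and $\|v_z\|_2^2=1+\bar\ell(z)$. For the sampled latents, put
$$\omega_i:=\frac{d+1}{n\|v_{z_i}\|_2^2},\qquad P:=\sum_i\omega_iv_{z_i}v_{z_i}^\top .$$
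The summands are independent, positive semidefinite and of norm $(d+1)/n$, and $\mathbb EP=I$. For such sums, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\Pr\big[\|P-I\|_2>\xi\big]\le2(d+1)e^{-n\xi^2/(3(d+1))}\le\zeta .$$

Suppose $\|P-I\|_2\le\xi$. The first diagonal entry gives $\sum_i\omega_i\le1+\xi$. For all $x\in\mathbb R^d$ and $y\in\mathbb R$,
$$\sum_i\omega_i\big(y+x^\top(\mu_{z_i}-\bar\mu)\big)^2\ge(1-\xi)\,x^\top\Sigma x .$$
So, under the prior proportional to $\omega_i$, the library has covariance at least $\frac{1-\xi}{1+\xi}\Sigma\succeq(1-\xi)^2\Sigma$. Apply Theorem 1 with this prior. □

### A.6 PROOF OF THEOREM 3

In this MDP, greedy selection gives $R=L-h$ and $R-\epsilon_{z(w)}=L-b$.

*(i)* Since $\operatorname{tr}\Sigma\le L^2$, every family has $D_\Sigma\le L/\sqrt d$. The simplex family of circumradius $\rho\le L$ has $\Sigma=\rho^2I/d$ and attains equality in (5). Hence $\mathbb E_\sigma h=A_dD_\Sigma$.

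*(ii)* Let $j=1$ for the simplex and $j=2$ for the cross-polytope. In both cases $m=0$ and $D:=D_G=D_\Sigma=\rho/\sqrt d$. For $w\sim\sigma$, the ratio $h(w)/D$ has the law of
$$\frac{\sqrt{d+1}\,(Y_1-\bar Z)}{\big(\sum_{l\le d+1}(Z_l-\bar Z)^2\big)^{1/2}}\quad(j=1),\qquad\qquad\frac{\sqrt d\,Y_2}{\big(\sum_{l\le d}Z_l^2\big)^{1/2}}\quad(j=2),$$
where $Y_1:=\max_{l\le d+1}Z_l$ and $Y_2:=\max_{l\le d}|Z_l|$. For $j=1$ this follows from (9).

Both ratios, divided by $\sqrt{2\log d}$, tend to one in probability. The failure set $E:=\{h<\tau_j(d,\beta)D\}$ has $\sigma(E)\le\beta<1$, by the proof of Theorem 1. Together with (2), this shows that $\tau_j(d,\beta)\sim\sqrt{2\log d}$. It also shows that a coefficient larger by a constant factor succeeds with probability $o(1)$ under $\sigma$, and hence under any $q\in\mathcal Q_\kappa$.

It remains to show that $\sigma(E)\to\beta$. Fix $\beta'\in(0,\beta)$ and put $\eta:=d^{-1/4}$. Define $t_d$ by $\Phi(t_d)^d=\beta'$ if $j=1$, and by $\Psi_2(t_d)^d=\beta'$ if $j=2$. Then $t_d\sim\sqrt{2\log d}$.

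Taking $r=(1+\eta)\sqrt d$ in Definition 1 gives $\tau_j(d,\beta)\ge t_d/(1+\eta)$ for large $d$. Outside an event of probability $o(1)$, the ratio displayed above is at most $(Y_j+\eta)/(1-\eta)$. Thus
$$\sigma(E)\ge\Pr[Y_j<t_d']-o(1),\qquad t_d':=\frac{1-\eta}{1+\eta}\,t_d-\eta .$$
Since $t_d(t_d-t_d')\to0$, the estimate $1-\Phi(t)\sim\varphi(t)/t$ gives $1-\Phi(t_d')\sim1-\Phi(t_d)$. Hence $\Pr[Y_j<t_d']\to\beta'$. As $\beta'$ was arbitrary, $\sigma(E)\to\beta$.

Let $q_d$ have density $\kappa$ on $E$ and density $(1-\kappa\sigma(E))/(1-\sigma(E))\le1$ elsewhere. Then $q_d\in\mathcal Q_\kappa$ and $q_d(E)\to\delta$.

*(iii)* Let $K:=\sqrt{2\log d}$. Take the uniform prior on $\{\alpha(Ke_1\pm e_l):l\le d\}$, with $\alpha:=L/(K+1)$. Then
$$G=\alpha^2\big(I/d+K^2e_1e_1^\top\big),\qquad D_G\sim\alpha/\sqrt d,\qquad h(g)=\alpha\big(Kg_1+\|g\|_\infty\big).$$
For $w=g/\|g\|_2$, it follows that $b(w)/(KD_G)$ converges in law to $\max\{1+Z,|Z|\}$.

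Replace $\frac12$ in Theorem 1(a) by a constant $c>\frac12$. Since $\tau_1(d,\beta)\sim K$, the modified bound fails under $\sigma$ with limiting probability
$$\Pr\big[\max\{1+Z,|Z|\}<c\big]=\Pr[-c<Z<c-1]>0 .$$
Choose $\kappa=1$ and any $\delta$ below this number. The modified statement is then false for all large $d$. □
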